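# A SHORT PROOF OF THE RISK FORMULA FOR ADAPTIVE INVARIANCE PCA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Adaptive Invariance PCA estimates a signal direction by the leading generalized eigenvector of a pooled covariance and a power of a contrast covariance. The existing derivation of its proportional-dimensional risk uses strong asymptotic freeness, an anisotropic local law, exact separation of spiked eigenvalues, and an expansion at the spectral edge. We give a proof that uses none of these. One matrix inequality, evaluated at the fitted direction, yields the risk above, at, and below the detection threshold. The only outside inputs are textbook facts. The proof also shows that the regular upper-edge hypothesis of the original theorem always holds.

## 1 INTRODUCTION

Several views of one source supply two covariances. The *pooled* covariance $\widehat D$ records all variation, and the *contrast* covariance $\widehat S$ records variation between views. Adaptive Invariance PCA (AIPCA) fits the leading generalized eigenvector of $(\widehat D,\widehat S^\alpha)$. The main theorem of Anonymous (2027), which we call the *source paper*, gives the limiting loss of this direction at every fixed power (Theorem 5.1 there).

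The source proof finds a limiting signal spectral measure, isolates an outlying eigenvalue, and computes a residue. The loss, however, concerns only the maximizer of a Rayleigh quotient. A maximizer can be located by upper bounds that are tight to first order, and here those bounds come from Cauchy–Schwarz.

**Contributions.** First, we prove the whole theorem by this route, including the detection boundary and every proportion $c_\perp\ge0$ of noise-only directions. Table 1 lists what is replaced. Second, we remove the edge hypothesis that the source theorem imposes when $c_\perp>0$.

Table 1: **Ingredients of the two proofs.**

| Task | Source proof | This proof |
|---|---|---|
| Locate the top eigenvalue | Local law (Knowles & Yin, 2017) and exact separation (Bai & Yao, 2012) | Sudakov–Fernique and Sherman–Morrison |
| Exclude contrast outliers | Linearization and strong convergence (Bandeira et al., 2023) | Hermite truncation and symmetry |
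| Find the overlap above threshold | Analytic continuation and a residue | Inequality (8) |
| Find it at and below threshold | Square-root edge, assumed regular if $c_\perp>0$ | The same inequality |
| Treat $c_\perp=0$ | Compression and a second, scalar derivation | One case of one lemma |

### 1.1 Related work

AIPCA builds on PCA++ (Wu et al., 2025). We know of no proof of its risk theorem other than the one in the source paper. From that paper we take the mean–contrast decomposition, the response equations, and the additive shift that produces Euclidean overlap. We assume none of its results.

Variational formulas for spectral edges go back to Lehner (1999). Gaussian comparison is a standard route to such bounds (Davidson & Szarek, 2001; Han, 2022; Collins & Yamagishi, 2026). Our converse uses the leave-one-out identity of Silverstein & Bai (1995). Reading an overlap from a perturbed top eigenvalue is also a known device; see Bandeira et al. (2024, Theorem 2.9).

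Absence of outliers is usually deduced from strong convergence (Haagerup & Thorbjørnsen, 2005; van Handel, 2025). Our substitute combines three existing ideas: a resolvent barrier (Batson et al., 2012), the link between gradient bounds and low Hermite degree (Chatterjee, 2014), and the description of equivariant polynomials by contractions (Weyl, 1939; Kunisky et al., 2024). We have not seen this combination before. For free semicircular operators, related comparisons of operator norms with $L^p$ norms appear in Bandeira et al. (2024) and Miyagawa (2026).

**Notation.** We write $\preceq$ for the semidefinite order and $\|\cdot\|_{\rm op},\|\cdot\|_{\rm F}$ for the operator and Frobenius norms. Random quantities converge in probability, and "whp" means with probability tending to one. Constants $C$ do not depend on $n$.

## 2 Model setup

Source $i\le n$ has views $e=1,\dots,b$ in $\mathbb R^d$:

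$$x_i^{(e)}=\sqrt a\,u z_i+U_B(\sqrt\kappa\,g_i+\sqrt\tau\,h_{ie})+\sigma\sqrt{1-\chi^2}\,\xi_i+\sigma\chi\,\xi_{ie}.\tag{1}$$

**Assumption 2.1** (Gaussian proportional regime). The factors and noises are independent standard Gaussians, and $[u\ U_B]\in\mathbb R^{d\times(1+m)}$ has orthonormal columns. The parameters $a,\sigma>0$, $\kappa,\tau\ge0$, $\chi\in(0,1]$, and $b\ge2$ are fixed. As $n\to\infty$, $m/n\to c>0$ and $(d-1-m)/n\to c_\perp\ge0$, with $c+c_\perp<b-1$.

With $\bar x_i$ the mean of the views of source $i$, put

$$\widehat D=\frac1{nb}\sum_{i,e}x_i^{(e)}x_i^{(e)\top},\qquad \widehat S=\frac1{N}\sum_{i,e}(x_i^{(e)}-\bar x_i)(x_i^{(e)}-\bar x_i)^\top,\qquad N=n(b-1).$$

Let $\widehat\lambda$ be the maximum of $w^\top\widehat Dw/w^\top\widehat S^\alpha w$ and let $\widehat u$ be a unit maximizer. The loss is $1-(u^\top\widehat u)^2$.

Write $P=U_BU_B^\top$, $Q=I-P$, $\beta=(b-1)/b$, and

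$$S=\sigma^2\chi^2I+\tau P,\qquad M_0=\theta_0Q+\theta_BP,\qquad M=M_0+auu^\top,$$

where $\theta_0=\sigma^2(1-\chi^2+\chi^2/b)$ and $\theta_B=\theta_0+\kappa+\tau/b$. The views of a source are a shared vector plus $b$ independent $N(0,S)$ vectors. A Gaussian sample mean is independent of the scatter about it, so

$$\widehat D=\widehat M+\beta\widehat S,\qquad \widehat M=M^{1/2}\frac{XX^\top}{n}M^{1/2},\qquad \widehat S=S^{1/2}\frac{ZZ^\top}{N}S^{1/2},\tag{2}$$

with independent standard Gaussian matrices $X\in\mathbb R^{d\times n}$ and $Z\in\mathbb R^{d\times N}$. Since $\lim d/N<1$, the spectrum of $\widehat S$ lies whp in a fixed compact interval $J\subset(0,\infty)$.

## 3 Risk at a fixed power

### 3.1 The response and the risk formula

Let $A_n(\lambda,\varphi,z)=\lambda\widehat S^\alpha-\beta\widehat S-\varphi M_0+zI$. An omitted $z$ means $z=0$. Where $\varphi>0$ and $A_n\succ0$, put $T=A_n^{-1}$, $j_n=u^\top Tu$, and

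$$F_n=\frac1\varphi+\frac{\operatorname{tr}(M_0T)}n,\qquad W_n=\frac{\varphi^2}n\operatorname{tr}(M_0TM_0T),\qquad \Phi_n=\frac1{j_n}-a\varphi.\tag{3}$$

The risk factors are

$$\Gamma_n=\frac{\|Tu\|^2}{j_n^2},\qquad \Omega_n=\frac{\varphi^2\operatorname{tr}(M_0T^2)/n}{1-W_n}\left\{\frac{u^\top TM_0Tu}{j_n^2}+a\right\}.\tag{4}$$

Differentiating the inverse gives $\partial_\lambda F_n<0<\partial_\lambda\Phi_n$ and

$$\partial_\varphi F_n=\frac{W_n-1}{\varphi^2},\quad \partial_zF_n=-\frac{\operatorname{tr}(M_0T^2)}n,\quad \partial_\varphi\Phi_n=-\frac{u^\top TM_0Tu}{j_n^2}-a,\quad \partial_z\Phi_n=\Gamma_n.\tag{5}$$

The function $F_n$ is strictly convex in $\varphi$. At $z=0$, each $\lambda$ therefore has at most one $\varphi$ with $F_n=1$ and $W_n<1$. These points form the branch that starts from $\varphi=1$ at $\lambda=\infty$. A *signal root* is a point of this branch with $\Phi_n=0$. These are definitions (44)–(46) of the source paper.

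**Theorem 3.1** (Risk without an edge hypothesis). Under Assumption 2.1, fix $\alpha\in[0,\infty)$. Then $\widehat\lambda$ converges to a constant $\lambda_*$. Its no-signal version, with $a=0$, converges to a constant $\lambda_+\le\lambda_*$.

1. If $\lambda_*>\lambda_+$, then whp there is a unique signal root, and its $\lambda$-coordinate tends to $\lambda_*$. At this root $\Gamma_n,\Omega_n$ converge to constants $\Gamma_\alpha\ge1$, $\Omega_\alpha\ge0$, and
$$1-(u^\top\widehat u)^2\longrightarrow1-\frac1{\Gamma_\alpha+\Omega_\alpha}.\tag{6}$$
2. If $\lambda_*=\lambda_+$, then for each $\varepsilon>0$ there is whp no signal root above $\lambda_++\varepsilon$, and the loss tends to one.

Thus the first case occurs exactly when a signal root stays strictly above the no-signal spectrum. The second includes the detection boundary.

### 3.2 Why does one inequality suffice?

Two lemmas treat the two Gaussian matrices separately. The first concerns $X$.

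**Lemma 3.1** (Norm of a Gaussian covariance). Fix $C\ge1$ and $\delta\in(0,1)$. Let $d\le Cn$, let $K,M$ be any deterministic symmetric matrices with spectra in $[1/C,C]$, and define $\widehat M$ by (2). For $\varphi>0$ with $\varphi M\prec K$, put

$$\Psi(\varphi)=\varphi^{-1}+n^{-1}\operatorname{tr}\{M(K-\varphi M)^{-1}\}.\tag{7}$$

Outside an event of probability $o(1)$:

- (a) $\widehat M\preceq\{\Psi(\varphi)^{1/2}+o(1)\}^2K$ for every such $\varphi$.
- (b) If $\widehat M\preceq(1-\delta)K$, then some $\varphi\in[1,1/\delta]$ has $\varphi M\preceq(1-\delta/2)K$ and $\Psi(\varphi)\le1+o(1)$.

The $o(1)$ terms depend only on $n,C,\delta$.

The second concerns $Z$ and replaces the edge hypothesis.

**Lemma 3.2** (Limits of the response). Under Assumption 2.1, $\lambda_{\min}(A_n(\lambda,\varphi))$ converges locally uniformly to a continuous deterministic function $t_*(\lambda,\varphi)$. Let $\mathcal U=\{(\lambda,\varphi,z):\varphi>0,\ t_*+z>0\}$.

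- (a) On $\mathcal U$, the functions $F_n,W_n,\Phi_n,j_n$ converge locally uniformly, with their first derivatives, to deterministic functions $F,W,\Phi,j$.
- (b) At any boundary point of $\mathcal U$ with $\varphi>0$, $W+j$ tends to infinity. If $c_\perp>0$, so does $W$ alone.

Together the lemmas give, at every point of $\mathcal U$ with $F\le1$,

$$\boxed{\ \widehat D-\lambda\widehat S^\alpha+\Phi(\lambda,\varphi,z)\,uu^\top\preceq\{z+o_p(1)\}I.\ }\tag{8}$$

At $\lambda=\lambda_*$, testing (8) on $\widehat u$ leaves $\Phi\cdot(u^\top\widehat u)^2\le z+o_p(1)$. Points with $\Phi>0$ bound the overlap from above, and points with $\Phi<0$ bound it from below. Appendix D shows that these bounds determine the limit.

## 4 Conclusions and Discussions

The risk formula is the first-order condition of a minimization in two real variables, so the detection boundary needs no separate spectral analysis. The same argument shows that the upper edge is always regular when $c_\perp>0$ (Remark D.1).

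Like the source theorem, the proof concerns a Gaussian rank-one model at fixed power and gives no convergence rate. We do not rederive the source paper's recipes for evaluating $\Gamma_\alpha$ and $\Omega_\alpha$ numerically, since the theorem does not need them.

**AI use statement.** This paper was written by an AI model. The proofs have not been machine-checked.

---

# SUPPLEMENTARY MATERIAL

**Overview.** Appendix A states the outside results. Appendices B and C prove the two lemmas independently of each other. Appendix D deduces Theorem 3.1 from their statements and can be read first.

## A Classical tools

Besides Wick's formula, we use the following facts (Vershynin, 2018; Chatterjee, 2014; Bai & Silverstein, 2010; Weyl, 1939).

- **(T1) Sudakov–Fernique.** If one centered Gaussian process has no larger mean-square increments than another, its expected supremum is no larger.
- **(T2) Concentration.** An $L$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $t$ with probability at most $2e^{-t^2/(2L^2)}$.
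- **(T3) Hermite truncation.** If $f_k$ is the Gaussian $L^2$ projection of a smooth $f$ onto polynomials of degree at most $k$, then $\mathbb E(f-f_k)^2\le\mathbb E\|\nabla f\|^2/(k+1)$. The case $k=0$ is the Poincaré inequality.
- **(T4) White Wishart matrices.** Suppose $d/N\to y\in(0,1)$ and put $y_\pm=(1\pm\sqrt y)^2$. The empirical eigenvalue law of $ZZ^\top/N$ tends to the Marchenko–Pastur density $\sqrt{(y_+-s)(s-y_-)}/(2\pi ys)$. The extreme eigenvalues tend to $y_\pm$ and have bounded moments.
- **(T5) Orthogonal invariants.** An $O(r)$-invariant tensor over $\mathbb R^r$ is a linear combination of products of Kronecker deltas that pair off its indices.

## B Source-mean sampling

*Proof of Lemma 3.1.* Let $p_1,\dots,p_d\le C^2$ be the eigenvalues of $M^{1/2}K^{-1}M^{1/2}$. By rotation invariance, $K^{-1/2}\widehat MK^{-1/2}$ has the same nonzero eigenvalues as

$$H=\frac1n\sum_ip_iy_iy_i^\top,\qquad y_i\ \text{independent }N(0,I_n).$$

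Also $\Psi(\varphi)=\varphi^{-1}+n^{-1}\sum_ip_i/(1-\varphi p_i)$.

**Part (a).** The quantity $\sqrt n\,\|H\|_{\rm op}^{1/2}$ is the supremum of $\sum_ix_iy_i^\top w$ over $\sum_ix_i^2/p_i\le1$ and $\|w\|=1$. Compare this process with $g^\top x+\|x\|h^\top w$, for independent standard Gaussian vectors $g,h$. The mean-square increments of the second exceed those of the first by

$$(\|x\|-\|x'\|)^2+2(\|x\|\|x'\|-x^\top x')(1-w^\top w')\ge0.$$

By Cauchy–Schwarz,

$$\|x\|\|h\|+g^\top x\le\Big\{\varphi\|x\|^2+\sum_i(p_i^{-1}-\varphi)x_i^2\Big\}^{1/2}\Big\{\frac{\|h\|^2}\varphi+\sum_i\frac{p_ig_i^2}{1-\varphi p_i}\Big\}^{1/2}.$$

The first brace is at most one, and the second has mean $n\Psi(\varphi)$. Thus (T1) gives $\mathbb E\|H\|_{\rm op}^{1/2}\le\Psi(\varphi)^{1/2}$. Since $\|H\|_{\rm op}^{1/2}$ is $C/\sqrt n$-Lipschitz in $(y_i)$, (T2) proves (a).

**Part (b).** Let $B=I-H$ and $B_i=B+p_iy_iy_i^\top/n$. The hypothesis says $B\succeq\delta I$, so $B_i\succeq\delta I$ too. Set

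$$\varphi=n^{-1}\operatorname{tr}B^{-1}\in[1,1/\delta],\qquad r_i=p_i\,y_i^\top B_i^{-1}y_i/n.$$

The matrix $B_i$ is independent of $y_i$. Conditionally on any $B_i\succeq\delta I$, apply (T2) to $\|B_i^{-1/2}y_i\|/\sqrt n$ with $t=n^{-1/3}$, and take a union bound over $i$. Since $B^{-1}-B_i^{-1}$ has rank at most one and norm at most $1/\delta$, this gives $\max_i|r_i-\varphi p_i|=o(1)$ outside an event of probability $o(1)$.

Sherman–Morrison and $p_i\|y_i\|^2/n\le\|H\|_{\rm op}\le1-\delta$ give

$$\frac{r_i}{1-r_i}=\frac{p_i}n\,y_i^\top B^{-1}y_i\in\Big[0,\frac{1-\delta}\delta\Big].$$

Hence $r_i\le1-\delta$, and $\varphi p_i\le1-\delta/2$ for large $n$. Summing the same identity gives

$$\frac1n\sum_i\frac{r_i}{1-r_i}=\frac1n\operatorname{tr}(B^{-1}H)=\varphi-1.$$

Replace $r_i$ by $\varphi p_i$ and divide by $\varphi$ to obtain $\Psi(\varphi)=1+o(1)$. □

## C The contrast response

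This appendix proves Lemma 3.2. Fix $(\lambda,\varphi)$, and choose $f\in C_c^\infty(0,\infty)$ equal to $\lambda s^\alpha-\beta s-\varphi\theta_B$ on $J$. Then $A_n(\lambda,\varphi)$ equals whp the uniformly bounded matrix

$$A(Z)=f(\widehat S)+\rho Q,\qquad\rho=\varphi(\theta_B-\theta_0).$$

Denote its eigenvalues by $t_1\le\dots\le t_d$. The map is *equivariant*: $A(OZO')=OA(Z)O^\top$ whenever $O,O'$ are orthogonal and $O$ commutes with $P$. Put $l=d-m$, and use coordinates in which $P$ is diagonal and $u$ is a coordinate vector.

### C.1 Moments and derivatives

**Weak limits.** A *word* of length $k$ is a product $D_0GD_1\cdots GD_k$ with $G=ZZ^\top/N$ and $D_i\in\{P,Q\}$. By Wick's formula, the mean of a diagonal entry is a fixed sum of terms $N^{-k}l^{p}m^{q}N^{r}$, depending only on the word and the block of the entry. Here $p+q+r\le k$, because the indices left by a pairing are the vertices of a connected graph with $k$ edges, and one index is fixed. These means therefore converge. The variances are $O(1/n)$ by (T3) and (T4).

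It follows that $n^{-1}\operatorname{tr}(\cdot)$ and $u^\top(\cdot)u$ have deterministic limits on words. Polynomial approximation extends this to products of $M_0$ and continuous functions of $\widehat S$ and of $A$. In particular, there are measures $\mu,\nu$ such that, for continuous $h$,

$$n^{-1}\operatorname{tr}h(A)\to\int h\,d\mu,\qquad u^\top h(A)u\to\int h\,d\nu.$$

**Derivative bounds.** With $Y=S^{1/2}Z/\sqrt N$, the matrix $f(\widehat S)$ is the upper-left block of $g(\mathcal Y)$, where $g(s)=f(s^2)$ and $\mathcal Y=\begin{pmatrix}0&Y\\Y^\top&0\end{pmatrix}$. Write $g(s)=\int\widehat g(t)e^{its}dt$. Duhamel's formula gives

$$\partial g(\mathcal Y)=\int\!\!\int_0^1it\,\widehat g(t)\,e^{irt\mathcal Y}(\partial\mathcal Y)e^{i(1-r)t\mathcal Y}\,dr\,dt.$$

So the derivative of $A$ in a direction $\Delta$ is an integral of terms $V\Delta V'$ and $V\Delta^\top V'$ against a measure of total variation at most $C/\sqrt n$. The factors $V,V'$ are contractions that do not depend on $\Delta$. The matrix units satisfy $\sum_{ij}\|V_1E_{ij}V_2\|_{\rm F}^2=\|V_1\|_{\rm F}^2\|V_2\|_{\rm F}^2$ for all $V_1,V_2$. Minkowski's inequality now gives, for every matrix $R$,

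$$\|\partial_\Delta A\|_{\rm F}\le\frac C{\sqrt n}\|\Delta\|_{\rm F},\qquad\sum_{ij}\|R(\partial_{ij}A)R\|_{\rm F}^2\le\frac Cn\|R\|_{\rm F}^4,\tag{9}$$

where $\partial_{ij}=\partial/\partial Z_{ij}$.

### C.2 The smallest eigenvalue

We show that $t_1$ converges to a constant $t_*$ and that

$$\int(t-t_*)^{-2}\,d\mu(t)=\infty,\qquad\text{or else}\quad c_\perp=0\ \text{ and }\ \nu(\{t_*\})>0.\tag{10}$$

**The case $c_\perp>0$.** We approximate a resolvent by words, which cannot concentrate their Frobenius norm on a few directions.

*Step 1: words are flat.* For each $k$ there is $C_k$ such that, whp, every linear combination $B$ of words of length at most $k$ satisfies

$$\|B\|_{\rm op}\le C_k\|B\|_{\rm F}/\sqrt n.\tag{11}$$

These finitely many words have bounded norms whp, and their Gram matrix under $n^{-1}\operatorname{tr}(B^\top B')$ converges to the limit of its mean. It suffices to show that this limit is nonsingular.

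Fix a nontrivial combination $B$, and let $D_0G\cdots GD_q$ be a longest word in it, with coefficient $\gamma\ne0$. Choose distinct rows $r_0,\dots,r_q$ in the blocks $D_0,\dots,D_q$ and distinct columns $c_1,\dots,c_q$. The monomial $\prod_{i=1}^qZ_{r_{i-1}c_i}Z_{r_ic_i}$ has coefficient $\gamma N^{-q}$ in $B_{r_0r_q}$. It has unit $L^2$ norm and is orthogonal to every other monomial of degree at most $2q$. Since $l,m,N$ all have order $n$, the number of choices has order $n^{2q+1}$. Bessel's inequality gives $\liminf\mathbb E\|B\|_{\rm F}^2/n>0$, which proves (11).

*Step 2: a normalized resolvent is close to words.* Fix $L,\varepsilon>0$. Define $\zeta(Z)<t_1$ and $R=(A-\zeta I)^{-1}$ by

$$\|R\|_{\rm F}=2L\sqrt n.$$

The left side increases from $0$ to $\infty$ on $\zeta<t_1$, with positive derivative. Hence $\zeta$ is unique and smooth, and $R$ is equivariant. Differentiation gives

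$$\partial R=-R(\partial A)R+(\partial\zeta)R^2,\qquad\partial\zeta=\operatorname{tr}(R^3\partial A)/\operatorname{tr}R^3.$$

By (9), $\|\nabla\zeta\|^2\le C/n$, and then $\sum_{ij}\|\partial_{ij}R\|_{\rm F}^2\le C\|R\|_{\rm F}^4/n\le CL^4n$. By (T3), there is $k$ independent of $n$ for which the entrywise truncation $R_k$ satisfies

$$\mathbb E\|R-R_k\|_{\rm F}^2\le\varepsilon L^2n.\tag{12}$$

Truncation commutes with orthogonal changes of variables, so $R_k$ is an equivariant polynomial. Split $\mathbb R^d$ into the ranges of $P$ and $Q$. The coefficient tensors of $R_k$ are then invariant under $O(m)\times O(l)\times O(N)$. By (T5), applied to each factor, they are combinations of pairings of indices of the same kind. Each factor $Z$ has two indices. A pairing therefore joins the two output indices by one path, which is a word, and arranges the other factors in cycles, which are scalars. Thus, for every $Z$, the matrix $R_k(Z)$ is a linear combination of words of length at most $k$.

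*Step 3: conclusion.* By (11), (12), and Markov's inequality, with probability at least $1-\varepsilon-o(1)$,

$$\|R-R_k\|_{\rm F}\le L\sqrt n,\qquad\|R_k\|_{\rm op}\le L':=3LC_k.$$

For orthonormal eigenvectors $w_i$ of $A$, we then have

$$\|Rw_i\|\le\min\{L',(t_i-t_1)^{-1}\}+\|(R-R_k)w_i\|.$$

Taking $\ell^2$ norms in $i$ gives $n^{-1}\sum_i\min\{L',(t_i-t_1)^{-1}\}^2\ge L^2$. Translates of $\min\{L',|t|^{-1}\}^2$ are uniformly bounded and Lipschitz, so weak convergence is uniform over them. Hence, with probability at least $1-\varepsilon-o(1)$,

$$\int\min\{L',|t-t_1|^{-1}\}^2\,d\mu(t)\ge L^2-1.\tag{13}$$

Put $t_*=\min\operatorname{supp}\mu$. Weak convergence gives $t_1\le t_*+o_p(1)$. If $t_1\le t_*-\eta$, the integral in (13) is at most $\mu(\mathbb R)/\eta^2$. Taking $L$ large and $\varepsilon$ small proves $t_1\to t_*$. Passing to the limit in (13) gives $\int(t-t_*)^{-2}d\mu\ge L^2-1$ for every $L$, which is (10).

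**The case $c_\perp=0$.** Now $l=o(n)$. Put $s_\pm=(\sigma^2\chi^2+\tau)(1\pm\sqrt{c/(b-1)})^2$. By (T4),

$$\widehat S\preceq(s_++o_p(1))I,\qquad P\widehat SP\succeq(s_--o_p(1))P.\tag{14}$$

Perturbations of rank $o(n)$ do not change limiting eigenvalue laws. So $\mu/c$ is the image under $f$ of the Marchenko–Pastur law scaled to $[s_-,s_+]$. Let $f_-=\min_{[s_-,s_+]}f$. Since $f$ is Lipschitz and the density vanishes only like a square root, $\int(t-f_-)^{-2}d\mu=\infty$.

For a polynomial $h$ and a unit $w\in\operatorname{range}(Q)$, the variable $w^\top h(A)w$ has the law of $u^\top h(A)u$. By (9) it is $C/\sqrt n$-Lipschitz in $Z$. Apply (T2) on a $1/4$-net of the unit sphere of $\operatorname{range}(Q)$ with at most $9^l=e^{o(n)}$ points. This gives

$$\Big\|Qh(A)Q-\Big(\int h\,d\nu\Big)Q\Big\|_{\rm op}\to0,\tag{15}$$

and polynomial approximation extends it to continuous $h$.

Fix $\eta>0$, and choose $\delta\in(0,s_-)$ with $f\ge f_--\eta/2$ on $[s_--\delta,s_++\delta]$. Suppose $Aw=tw$, $\|w\|=1$, and $t\le f_--\eta$. Then $(f(\widehat S)-t)w=-\rho Qw$. Whp, the component of $w$ along eigenvalues of $\widehat S$ above $s_--\delta$ thus has norm at most $2|\rho|\|Qw\|/\eta$. With (14), this gives

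$$s_--o_p(1)-C\|Qw\|\le w^\top\widehat Sw\le s_--\delta+C\|Qw\|.$$

So whp every such eigenvector has $\|Qw\|^2\ge\gamma$, for a constant $\gamma=\gamma(\eta)>0$. For continuous $h\ge0$ we have $h(A)\succeq h(t)ww^\top$, and (15) yields

$$\gamma h(t)\le\int h\,d\nu+o_p(1).\tag{16}$$

Put $t_*=\min\operatorname{supp}(\mu+\nu)\le f_-$. Weak convergence gives $t_1\le t_*+o_p(1)$. Taking $h(t)=(t_*-t)_+$ in (16) excludes eigenvalues below $t_*-\eta$, so $t_1\to t_*$. If $t_*=f_-$, the integral in (10) diverges. Otherwise (16) gives $\gamma h(t_*)\le\int h\,d\nu$ for all continuous $h\ge0$, so $\nu(\{t_*\})\ge\gamma$. This proves (10).

### C.3 Uniform convergence and the boundary

*Proof of Lemma 3.2.* Whp, $A_n$ is Lipschitz in $(\lambda,\varphi,z)$ with a fixed constant, so its smallest eigenvalue converges locally uniformly. On compact subsets of $\mathcal U$, both $T$ and $T^{-1}$ are bounded whp. The functions in (a) therefore have bounded derivatives of each order. Their pointwise convergence and that of their derivatives, from Appendix C.1, is thus locally uniform.

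The same applies to $H=\lim(n^{-1}\operatorname{tr}T^2+j_n)$, which is continuous on $\mathcal U$ and decreasing in $z$. If $p_k\in\mathcal U$ tends to a boundary point $p$ with $\varphi>0$, then for every $\eta>0$,

$$\liminf_kH(p_k)\ge H(p+(0,0,\eta))=\int\frac{d\mu(t)}{(t-t_*+\eta)^2}+\int\frac{d\nu(t)}{t-t_*+\eta}.$$

By (10), the right side diverges as $\eta\downarrow0$. If $c_\perp>0$, the argument applies to the trace term alone. Since $W_n\ge\varphi^2\theta_0^2\operatorname{tr}T^2/n$, part (b) follows. □

## D Proof of the risk theorem

*Proof of Theorem 3.1.* Subscripts $\lambda,\varphi,z$ denote partial derivatives. Locally on $\mathcal U$, the spectra of $T,M_0,\widehat S$ stay in a compact subset of $(0,\infty)$. The signs in Section 3.1 therefore remain strict in the limit:

$$F_\lambda,\ F_z,\ \Phi_\varphi<0,\qquad\Phi_\lambda>0,\qquad\Phi_z\ge1,\qquad F_\varphi=(W-1)/\varphi^2.\tag{17}$$

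Also, $F$ is strictly convex in $\varphi$ and tends to infinity as $\varphi\downarrow0$. Raising $\lambda$ or lowering $\varphi>0$ keeps a point in $\mathcal U$.

Call $(\lambda,\varphi)$ *feasible* if $(\lambda,\varphi,0)\in\mathcal U$, $F\le1$, and $\Phi\ge0$. Define

$$\lambda_*=\inf\{\lambda:(\lambda,\varphi)\text{ is feasible for some }\varphi\}.$$

Define $\lambda_+$ in the same way with $a=0$. The constraint on $\Phi$ is then vacuous, so $\lambda_+\le\lambda_*$. The point $(\lambda,2)$ is feasible for large $\lambda$, and feasibility forces $1\le\varphi\le C\lambda$. Both infima are therefore finite. Steps 1 and 2 allow $a=0$.

**Step 1: inequality (8).** Fix a point of $\mathcal U$ with $F\le1$, and $\varepsilon>0$. Put

$$K=\lambda\widehat S^\alpha-\beta\widehat S+(z+\varepsilon)I-\Phi_nuu^\top.$$

By Cauchy–Schwarz, $(u^\top x)^2\le j_n\,x^\top A_nx$. Hence

$$K-\varphi M=A_n-uu^\top/j_n+\varepsilon I\succeq\varepsilon I.$$

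The inverse of this matrix differs from $(A_n+\varepsilon I)^{-1}\preceq T$ by a rank-one matrix of norm at most $1/\varepsilon$. As $M-M_0$ also has rank at most one, $\Psi(\varphi)\le F_n+O(1/n)\le1+o_p(1)$. Lemma 3.1(a), applied conditionally on $Z$, gives $\widehat M\preceq K+o_p(1)I$. Since $\varepsilon$ is arbitrary, (8) follows.

**Step 2: the top eigenvalue.** At a feasible point, (8) gives $\widehat\lambda\le\lambda+o_p(1)$. So $\widehat\lambda\le\lambda_*+o_p(1)$.

Conversely, suppose that $\mathbb P(\widehat\lambda\le\lambda-\varepsilon)$ does not tend to zero, for some $\lambda$ and $\varepsilon>0$. On this event, $K=\lambda\widehat S^\alpha-\beta\widehat S$ satisfies $K-\widehat M\succeq\varepsilon\widehat S^\alpha$. Thus, up to probability $o(1)$, $K$ has spectrum in $[1/C,C]$ and $\widehat M\preceq(1-\delta)K$, for fixed $C,\delta$. Lemma 3.1(b), conditionally on $Z$, supplies $\varphi_n\in[1,1/\delta]$ with

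$$A_n(\lambda,\varphi_n)-a\varphi_nuu^\top=K-\varphi_nM\succeq\frac{\delta}{2C}I,\qquad F_n(\lambda,\varphi_n)\le\Psi(\varphi_n)\le1+o(1).$$

The first relation also gives $\Phi_n(\lambda,\varphi_n)\ge0$. By compactness of $[1,1/\delta]$ and the locally uniform convergence in Lemma 3.2, some $(\lambda,\varphi)$ is feasible. Hence $\lambda\ge\lambda_*$. This proves $\widehat\lambda\to\lambda_*$, and the case $a=0$ gives the no-signal limit $\lambda_+$.

**Step 3: the infimum is attained.** Take feasible points with $\lambda\to\lambda_*$. At each, lower $\varphi$ to the smallest value with $F\le1$. This preserves feasibility and gives $F=1$ and $W\le1$. Moreover, $\Phi\ge0$ gives $j\le1/a$. By Lemma 3.2(b), this bounded sequence cannot approach the boundary of $\mathcal U$. It has a limit point $(\lambda_*,\varphi_*,0)\in\mathcal U$, at which

$$F_*=1,\qquad W_*\le1,\qquad\Phi_*\ge0.$$

If $W_*<1$, raising $\varphi$ slightly makes $F<1$, after which $\lambda$ can be lowered. So $\lambda_+<\lambda_*$. Also $\Phi_*=0$, since otherwise this move would preserve feasibility.

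If $W_*=1$, then $\varphi_*$ minimizes $F(\lambda_*,\cdot)$. So $F(\lambda,\cdot)>1$ for all $\lambda<\lambda_*$, and $\lambda_+=\lambda_*$. The two cases of the theorem are thus $W_*<1$ and $W_*=1$.

**Step 4: the overlap.** Since $F_z<0$, the equation $F(\lambda_*,\varphi,z)=1$ defines a $C^1$ function $z(\varphi)$ near $\varphi_*$, with $z(\varphi_*)=0$. Put $\psi(\varphi)=\Phi(\lambda_*,\varphi,z(\varphi))$. At $\varphi_*$, (17) gives

$$z'=-F_\varphi/F_z\le0,\qquad\psi'=\Phi_\varphi+\Phi_zz'<0.$$

By Step 2, $\widehat u^\top(\widehat D-\lambda_*\widehat S^\alpha)\widehat u\to0$. Testing (8) on $\widehat u$ gives, for each fixed $\varphi$ near $\varphi_*$,

$$\psi(\varphi)\,(u^\top\widehat u)^2\le z(\varphi)+o_p(1).\tag{18}$$

If $\Phi_*>0$, take $\varphi=\varphi_*$ to see that the overlap tends to zero. If $\Phi_*=0$, then $\psi$ changes sign at $\varphi_*$. Divide (18) by $\psi(\varphi)$ and let $\varphi\to\varphi_*$ from each side:

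$$(u^\top\widehat u)^2\longrightarrow\frac{z'}{\psi'}=\frac{F_\varphi}{F_\varphi\Phi_z-F_z\Phi_\varphi}.\tag{19}$$

When $W_*=1$, we have $F_\varphi=0$, so the overlap tends to zero whatever the value of $\Phi_*$. When $W_*<1$, (5) shows that the factors (4) have limits

$$\Gamma_\alpha=\Phi_z\ge1,\qquad\Omega_\alpha=-F_z\Phi_\varphi/F_\varphi>0$$

at $(\lambda_*,\varphi_*,0)$. Then (19) equals $1/(\Gamma_\alpha+\Omega_\alpha)$.

**Step 5: the finite-sample roots.** Let $(\lambda,\varphi)$ be a signal root. No point $(\lambda',\varphi')$ with $\lambda'<\lambda$ can have both $F_n\le1$ and $\Phi_n\ge0$. Indeed, the first condition gives $F_n(\lambda,\varphi')<1$, so $\varphi'>\varphi$ by convexity. Then $\Phi_n(\lambda',\varphi')<\Phi_n(\lambda,\varphi)=0$. In particular, there is at most one signal root.

By (17), the point $(\lambda_*+\varepsilon,\varphi_*)$ has $F_n<1$ and $\Phi_n>0$ whp. So whp no root lies above $\lambda_*+\varepsilon$, which completes case 2.

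In case 1, $(F,\Phi)=(1,0)$ at $(\lambda_*,\varphi_*)$, with Jacobian $F_\lambda\Phi_\varphi-F_\varphi\Phi_\lambda>0$. By Lemma 3.2(a) and the inverse function theorem, $(F_n,\Phi_n)=(1,0)$ has whp a solution converging to this point. There $W_n\to W_*<1$, so it is the signal root, and $(\Gamma_n,\Omega_n)\to(\Gamma_\alpha,\Omega_\alpha)$. This proves (6). □

**Remark D.1** (The edge is always regular). If $c_\perp>0$, Lemma 3.2(b) needs no bound on $j$. The attainment argument of Step 3 then applies with $a=0$ and gives a point $(\lambda_+,\varphi_+,0)\in\mathcal U$ with $F=1$. Minimality forces $W=1$ there. For $\lambda>\lambda_+$ we have $F(\lambda,\varphi_+)<1$, so the limiting branch exists, and by strict convexity it tends to $\varphi_+$ as $\lambda\downarrow\lambda_+$. It thus reaches $W=1$ while the limiting spectrum of $A_n$ is still bounded away from zero. This is condition (49) of the source paper.
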